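# A short proof of the existence and uniqueness theorem for the generalized polynomial variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Huang and Xu stated an existence and uniqueness theorem for the generalized polynomial variational inequality in dimension $n\ge 2$. It assumes that $g(0)$ lies in the closed convex constraint set, that $f$ is strictly monotone with respect to $g$, that the leading terms of $f$ and $g$ are never orthogonal away from the origin, and that a leading tensor of highest order is positive definite. We give a short proof of this theorem. The constraint set is truncated first, which makes the projection term in the normal equation bounded, and one application of Brouwer's fixed point theorem then gives a solution. The proof also covers a case that the original argument misses. With the Borsuk–Ulam theorem in place of Brouwer's, positive definiteness can be weakened to the requirement that one leading tensor has even order.

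**Keywords** Generalized variational inequality · Polynomial function · Strictly monotone function · Tensor · Brouwer's fixed point theorem

## 1 Introduction

Given continuous maps $f,g:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $K\subseteq\mathbb R^n$, the *generalized variational inequality* $GVI(g,f,K)$ of Noor [11] asks for a point $x\in\mathbb R^n$ with

$$g(x)\in K,\qquad \langle f(x),\,y-g(x)\rangle\ge 0\quad\text{for all } y\in K .$$

Pang and Yao [12] proved unique solvability under hypotheses that include strong monotonicity of $f$ with respect to $g$. This hypothesis often fails for polynomials. Wang, Huang and Xu [14] therefore studied the maps

$$f(x)=\sum_{k=1}^{m-1}\mathcal A^{(k)}x^{m-k}+a,\qquad g(x)=\sum_{p=1}^{l-1}\mathcal B^{(p)}x^{l-p}+b, \tag{1}$$

in the tensor notation recalled in Sect. 2. Here $a,b\in\mathbb R^n$ and, as in [14, Sect. 2], $m,l,n\ge2$. Their main result [14, Theorem 2] is the following.

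**Theorem 1** *Let $f,g$ be given by (1), with $m,l,n\ge 2$, and let $K\subseteq \mathbb R^n$ be a closed convex set containing $b=g(0)$. Assume that*

(a) *$\langle f(x)-f(y),\,g(x)-g(y)\rangle>0$ whenever $x\ne y$ and $g(x),g(y)\in K$;*

(b) *$\langle \mathcal A^{(1)}x^{m-1},\,\mathcal B^{(1)}x^{l-1}\rangle\neq0$ for all $x\ne0$;*

(c) *one of $\mathcal A^{(1)},\mathcal B^{(1)}$ is positive definite, and its order is even and at least that of the other.*

*Then $GVI(g,f,K)$ has exactly one solution.*

The vectors $a\in\mathbb R^n$ and $b\in K$ are arbitrary. Condition (a) does not depend on $a$, and it refers to the map $g$ with the chosen $b$.

The argument in [14] uses degree theory to produce an exceptional family of elements. It then seeks a contradiction by rescaling, passing to subsequences and distinguishing cases. Related results are known for tensor and polynomial variational inequalities [6,13] and for generalized polynomial complementarity problems [8]. Later work treats weakly homogeneous maps [2] and vector problems [10]. According to their abstracts, these two papers also use exceptional families, together with Karamardian-type theorems or exceptional regularity in [2] and recession cones in [10]. Amini-Harandi and László [1] reduce general variational inequalities to standard ones through a selection of $g^{-1}$, assuming that the relevant image of $g$ is convex and weakly compact.

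It is natural to ask *whether Theorem 1 follows directly from Brouwer's theorem*. We show that it does. The difficulty with the normal equation $g(x)=P_K[g(x)-f(x)]$ is that its two sides compete at infinity. If $K$ is first replaced by a compact subset, the right-hand side is bounded and only the leading term of $g$ matters. No degree theory, exceptional family, subsequence or inverse of $g$ is needed, and $m$ is never compared with $l$.

The ingredients are classical. Truncation with an a priori bound goes back to Hartman and Stampacchia [5]; see [7, Chap. I, Sect. 4] and [4, Proposition 2.2.3]. The normal equation is that of [12]. Lemma 2 below is a variant of the Poincaré–Bohl lemma, proved as in [3, Sect. 9.1], and the uniqueness argument is the usual one. Our contribution is to combine them so that the asymptotic analysis of [14] becomes unnecessary.

Section 2 contains the notation and two elementary lemmas. Section 3 gives the proof, followed by an extension, examples and corollaries. Section 4 concludes.

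## 2 Preliminaries

For a real tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, the vector $\mathcal Ax^{m-1}$ has components

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$

The tensor is *positive definite* if $\langle \mathcal Ax^{m-1},x\rangle>0$ for all $x\neq 0$. This forces $m$ to be even. In (1), $\mathcal A^{(k)}$ has order $m-k+1$ and $\mathcal B^{(p)}$ has order $l-p+1$. Put

$$A(x):=\mathcal A^{(1)}x^{m-1},\qquad B(x):=\mathcal B^{(1)}x^{l-1}.$$

Then $f(x)=A(x)+O(\|x\|^{m-2})$ and $g(x)=B(x)+O(\|x\|^{l-2})$. All $O$-terms refer to $\|x\|\to\infty$.

We use two textbook facts.

- *Brouwer's theorem:* a continuous map of a closed ball of $\mathbb R^n$ into itself has a fixed point.
- The Euclidean projection $P_C$ onto a nonempty closed convex set $C$ is continuous, and $z=P_C[z-w]$ if and only if $z\in C$ and $\langle w,y-z\rangle\ge0$ for all $y\in C$.

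**Lemma 1** *Let $p$ be a real homogeneous polynomial of degree $d$ that vanishes only at $0$, and let $q(x)=p(x)+O(\|x\|^{d-1})$. Then, for large $\|x\|$, $q(x)$ is nonzero and has the sign of $p(x)$.*

*Proof* We have $|p(x)|\ge c\|x\|^d$, where $c>0$ is the minimum of $|p|$ on the unit sphere. Hence $q(x)/p(x)\to1$. □

**Lemma 2** *Let $n\ge2$ and $R>0$, and let $\Phi,v:\mathbb R^n\to\mathbb R^n$ be continuous. If $\langle v(x),x\rangle>0$ and $\langle v(x),\Phi(x)\rangle\ne0$ on the sphere $\|x\|=R$, then $\Phi$ has a zero.*

*Proof* The sphere is connected, so after replacing $\Phi$ by $-\Phi$ if necessary, $\langle v,\Phi\rangle<0$ on it. If $\Phi$ has no zero, Brouwer's theorem on the ball $\|x\|\le R$ gives a point $x=R\,\Phi(x)/\|\Phi(x)\|$. Then $\|x\|=R$ and $\langle v(x),x\rangle<0$, a contradiction. □

## 3 Main result

We prove Theorem 1 in a slightly stronger form, with no comparison of orders.

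**Theorem 2** *Let $f,g$ be given by (1), with $m,l,n\ge2$, and let $K\subseteq\mathbb R^n$ be a closed convex set containing $b$. If (a) and (b) hold and at least one of $\mathcal A^{(1)},\mathcal B^{(1)}$ is positive definite, then $GVI(g,f,K)$ has exactly one solution.*

*Proof* **Step 1: a bound.** The set

$$S:=\{x:\ g(x)\in K,\ \langle f(x),g(x)-b\rangle\le0\}$$

is bounded. Indeed, both

$$\langle f(x),\,g(x)-b\rangle\qquad\text{and}\qquad\langle f(x)-f(0),\,g(x)-g(0)\rangle$$

are of the form $\langle A(x),B(x)\rangle+O(\|x\|^{m+l-3})$. By (b) and Lemma 1, they have the same sign for large $\|x\|$. By (a), the second is positive when $g(x)\in K$ and $x\neq0$.

Choose a closed ball $D$ with $g(S)$ in its interior, and put $C:=K\cap D$. Since $0\in S$, we have $b\in C$.

**Step 2: a solution on $C$.** Because $C$ is bounded, the continuous map

$$\Phi(x):=g(x)-P_C[g(x)-f(x)]$$

satisfies $\Phi(x)=B(x)+O(\|x\|^{l-2})$. Let $v(x):=A(x)$ if $\mathcal A^{(1)}$ is positive definite, and $v(x):=x$ otherwise. By (b) and positive definiteness, in either case

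$$\langle v(x),x\rangle>0\quad\text{and}\quad\langle v(x),B(x)\rangle\neq0\qquad\text{for all }x\ne0 .$$

Lemma 1, with $p=\langle v,B\rangle$ and $q=\langle v,\Phi\rangle$, shows that $\langle v,\Phi\rangle\ne0$ on a large sphere. By Lemma 2, $\Phi$ has a zero $x^*$. This means that

$$g(x^*)\in C,\qquad\langle f(x^*),\,y-g(x^*)\rangle\ge0\quad\text{for all }y\in C. \tag{2}$$

**Step 3: from $C$ to $K$.** Taking $y=b$ in (2) gives $x^*\in S$, so $g(x^*)$ is interior to $D$. For any $z\in K$, the point $y=g(x^*)+t(z-g(x^*))$ therefore lies in $C$ for small $t>0$. Now (2) gives $\langle f(x^*),z-g(x^*)\rangle\ge0$, so $x^*$ solves $GVI(g,f,K)$.

**Uniqueness.** If $x$ and $x'$ are solutions, adding $\langle f(x),g(x')-g(x)\rangle\ge0$ and $\langle f(x'),g(x)-g(x')\rangle\ge0$ gives $\langle f(x)-f(x'),g(x)-g(x')\rangle\le0$. By (a), $x=x'$. □

This completes the proof of Theorem 1. The rest of the section is supplementary.

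Positive definiteness was used only to find a zero of $\Phi$. Parity is enough for this if one uses the *Borsuk–Ulam theorem*: every continuous odd map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero [9, Theorem 2.1.1]. The homogenization below is the familiar device for solving real polynomial systems of odd degree.

**Theorem 3** *Theorem 2 remains true if positive definiteness is replaced by the assumption that $m$ or $l$ is even.*

*Proof* By (b) and $n\ge2$, the form $\langle A,B\rangle$ has constant sign on the unit sphere, so its degree $m+l-2$ is even. Hence $l$ is even.

Define $C$ and $\Phi$ as before, and write $\Phi=B+E$, where $\|E(x)\|\le M(1+\|x\|^{l-2})$ for a constant $M$. On the unit sphere of $\mathbb R^n\times\mathbb R$, set

$$G(x,t):=t^{l-1}\Phi(x/t)\quad(t\ne0),\qquad G(x,0):=B(x).$$

Then $\|G(x,t)-B(x)\|\le 2M|t|$, so $G$ is continuous. It is odd because $l-1$ is odd, so it has a zero $(x,t)$. By (b), $B$ vanishes only at $0$, so $t\neq0$ and $\Phi(x/t)=0$. Step 3 and the uniqueness argument are unchanged. □

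For instance, Theorem 3 applies to $f(x)=g(x)=(x_1^3,-x_2^3)^\top$, whose leading tensor is not positive definite.

The first example shows a case covered by Theorem 2 but not by the argument in [14].

**Example 1** Let $f(x)=(x_1^3-x_1,\ x_2^3-x_2)^\top$, $g(x)=-x$ and $K=[-\frac12,\frac12]^2$. For $x,y\in g^{-1}(K)=K$,

$$\langle f(x)-f(y),g(x)-g(y)\rangle=\sum_{i=1}^2(x_i-y_i)^2(1-x_i^2-x_iy_i-y_i^2)\ge\tfrac14\|x-y\|^2 .$$

Also $\langle A(x),x\rangle=x_1^4+x_2^4=-\langle A(x),B(x)\rangle$. Thus (a)–(c) hold, and the unique solution is $x=0$.

The argument in [14] aims to exclude sequences with $\|x^r\|\to\infty$ and $\alpha_r>0$ such that $\pi_r:=\alpha_rx^r+g(x^r)$ lies in $K$ and $-\alpha_rx^r-f(x^r)$ is normal to $K$ at $\pi_r$. Here such a sequence exists. For $r\ge1$, take $x^r=(r,0)^\top$ and $\alpha_r=1-\frac1{2r}$. Then $\pi_r=(-\frac12,0)^\top$, and the normal vector is $(\frac12-r^3,0)^\top$.

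The step that fails is the application of (a) to $x^r$ and $0$, since $g(x^r)$ need not lie in $K$. Our proof applies (a) only to points of $g^{-1}(K)$, and it allows either sign in (b).

The second example shows that neither the parity assumption nor the convention $n\ge2$ can be dropped.

**Example 2** (i) Let $g(x)=(x_1^2,x_2^2)^\top$, $f(x)=g(x)+(1,1)^\top$ and $K=-\mathbb R^2_+$, so that $m=l=3$. Condition (b) holds, and (a) holds because $g^{-1}(K)=\{0\}$. The only candidate, $x=0$, violates the inequality at $y=(-1,0)^\top$.

(ii) Let $n=1$, $g(x)=x^2$, $f(x)=x^3+1$ and $K=(-\infty,0]$. Then (a)–(c) hold, but the only candidate, $x=0$, violates the inequality at $y=-1$.

Finally, we recover the two corollaries of [14]. The first is Theorem 3 with $K=\mathbb R^n_+$.

**Corollary 1** *Let $f,g$ be given by (1), with $m,l,n\ge2$ and $b\ge0$. Suppose that (a) holds for $K=\mathbb R^n_+$, that (b) holds, and that $m$ or $l$ is even. Then exactly one $x$ satisfies $f(x)\ge0$, $g(x)\ge0$ and $\langle f(x),g(x)\rangle=0$.*

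**Corollary 2** *Let $f$ be given by (1), with $m,n\ge2$, and let $g(x)=x$. Let $K$ be a closed convex set containing $0$. If $f$ is strictly monotone on $K$ and $\langle A(x),x\rangle>0$ on $K\setminus\{0\}$, then $GVI(g,f,K)$ has exactly one solution.*

*Proof* If $x\in K$ and $\|x\|\ge1$, then $x/\|x\|\in K$. By compactness, there is $c>0$ with $\langle A(x),x\rangle\ge c\|x\|^m$ for all such $x$. Hence $\langle f(x),x\rangle>0$ for all large $x\in K$, and $S$ is bounded. The rest of the proof of Theorem 2 applies with $v(x)=B(x)=x$. □

## 4 Conclusions

The theorem of Wang, Huang and Xu follows from one comparison of leading terms, used twice, and one application of Brouwer's theorem. Conditions (a) and (b) bound the possible solutions, so $K$ can be truncated. The truncated normal equation is a bounded perturbation of $g(x)=0$, and positive definiteness is needed only to solve it. For $n\ge2$ and $g(0)\in K$, under (a) and (b), it suffices that one leading tensor has even order, and this parity assumption cannot be omitted.
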